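# The cost of stability in the exact reduction of quantum filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum filter is stable if its state forgets a wrong initialization. We show that requiring stability puts an unbounded limit on exact model reduction. For every $n$ we construct a stable counting filter that reduces exactly to six levels, while every stable quantum filter with the same record law has more than $n$ levels. This bound is attained up to an additive constant. We also show that the homodyne measurement of four anticommuting observables has no finite-dimensional stable realization, and that for counting filters the existence of one is undecidable. In the positive direction, the algebraic reduction of Grigoletto, Pellegrini and Ticozzi preserves stability without their invariance hypothesis whenever every noise channel is monitored with nonzero efficiency. With unmonitored channels it can destroy stability.

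## 1 Introduction

A quantum filter updates the state of a monitored system from its measurement record. To run in real time it should be small. Since the initial state is rarely known, it should also be stable. This paper asks whether the two requirements are compatible.

Grigoletto, Pellegrini and Ticozzi [1] reduce a filter in two steps. They first find the smallest invariant space of observables $\mathscr N^\perp$ containing the outputs, which carries the minimal linear filter. They then compress the model onto $\mathrm{alg}(\mathscr N^\perp)$, which gives again a Belavkin equation. They prove that this reduction preserves stability when the algebra is invariant under the dynamics [1, Section 5].

Other work on stability concerns a given model. Van Handel [2] proved that observables determined by the law of the record are always estimated correctly in the limit. For the full state, dark subspaces are an obstruction [3, 4]. A contractivity condition, whose classical ancestor is due to Kaijser [5], characterizes stability for irreducible discrete-time models [6]. Realization theory, in turn, asks whether a process has any quantum model [7], and some processes of finite linear dimension have none [8]. We know of no earlier bound on the size of the *stable* models of a process that does have a small quantum model.

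*Setting.* We consider time-homogeneous filters with finitely many levels, and we require the law of the record to be reproduced exactly. Jump maps may have several Kraus operators, as in the reduced filters of [1]. Stability always refers to the whole state.

*Lower bounds.* The main result is Theorem 2. Its consequences, derived in Section 6, include the following.

- For each $n$ there is a stable filter with three counters, $2n+8$ levels and $\dim\mathscr N^\perp\le9$ that reduces exactly to six levels. Its smallest stable realization has between $n+1$ and $n+7$ levels.
- It is undecidable whether a 78-level counting filter with algebraic coefficients has a stable realization.

The same method shows that a two-qubit homodyne filter can have no stable realization (Theorem 3). These bounds apply to all quantum filters, however they are obtained, even if they reproduce the record from a single initial state.

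*Algebraic reduction.* Theorem 1 removes the invariance hypothesis from the stability result of [1] when all noise channels are monitored. Proposition 3 shows that some hypothesis is needed.

*Method.* Our counting models store a qubit either as itself or as its complex conjugate, an ambiguity familiar from self-testing [9]. The record never reveals which. We prove that every realization contains this hidden bit and needs many levels to erase it. The main tool adapts Hamana's minimal-projection argument for injective envelopes [10].

## 2 Notation and problem setting

We write $\mathrm{Ad}_V(X)=VXV^*$ and $\mathcal G_D(X)=DX+XD^*$. For a completely positive (CP) map $\mathcal K$ we put $\mathcal D_{\mathcal K}=\mathcal K-\frac12\{\mathcal K^*(\mathbb 1),\cdot\}$, and $\mathcal D_D=\mathcal D_{\mathrm{Ad}_D}$. The identity superoperator is $\mathcal I$.

A *quantum filter with $m$ levels* consists of a unital $*$-algebra $\mathscr C\subseteq\mathfrak B(\mathbb C^m)$, operators $D_1,\dots,D_p\in\mathscr C$, CP maps $\mathcal K_1,\dots,\mathcal K_q$ on $\mathscr C$, and a Lindblad generator $\mathcal L_u$ on $\mathscr C$ for the unmonitored dynamics. Put
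$$\mathcal L=\mathcal L_u+\sum_j\mathcal D_{D_j}+\sum_j\mathcal D_{\mathcal K_j}.$$
Under a reference measure $\mathbb Q$, let $Y^j$ and $N^j$ be independent Brownian motions and unit Poisson processes. The propagator solves
$$d\mathcal A_t=\mathcal L\mathcal A_{t-}dt+\sum_j\mathcal G_{D_j}\mathcal A_{t-}dY^j_t+\sum_j(\mathcal K_j-\mathcal I)\mathcal A_{t-}(dN^j_t-dt),\qquad\mathcal A_0=\mathcal I.\tag{1}$$
It is CP, preserves the trace in mean, and has independent stationary multiplicative increments. From a state $\rho$, the record has law $\mathbb P^\rho$ with density $\operatorname{tr}\mathcal A_t\rho$, and $\rho_t=\mathcal A_t\rho/\operatorname{tr}\mathcal A_t\rho$.

**Definition 1.** A filter is *stable* if $\mathbb E^\rho\|\rho_t-\rho^e_t\|_1\to0$ for every state $\rho$ and every faithful state $\rho^e$.

Equivalently, the fidelity tends to one in probability. This is the weakest mode of convergence considered in [1].

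**Definition 2.** A filter $\Sigma'$ with the same $p,q$ as $\Sigma$ is a *realization* of $\Sigma$ if $\mathbb P'^{\rho'}=\mathbb P^\rho$ for at least one pair of states. It is *exact* if there is a quantum channel $\mathcal R$ with $\mathbb P'^{\mathcal R\rho}=\mathbb P^\rho$ for all $\rho$.

As in [1], the Hermitian outputs $O_i$ include $\mathbb 1$, $D_j+D_j^*$ and $\mathcal K_j^*(\mathbb 1)$. Unless others are listed, our examples have only these outputs, and exactness then amounts to reproducing them.

We use two results of [1]. Their proofs extend to several Kraus operators by linearity.

**(F1)** [1, Proposition 1] For any observables $O_i$, the space
$$\mathscr N=\{X:\operatorname{tr}[O_i\mathcal A_tX]=0\text{ a.s. for all }i,t\}$$
is the annihilator of the smallest space $\mathscr N^\perp$ that contains the $O_i$ and is invariant under $\mathcal L^*,\mathcal G_{D_j}^*,\mathcal K_j^*$.

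**(F2)** [1, Proposition 2, Theorems 3 and 4] Let $\mathscr C=\mathfrak B(\mathbb C^m)$. Let $\mathcal E=\mathcal J\mathcal R$ be the trace-preserving conditional expectation onto $\mathscr A=\mathrm{alg}(\mathscr N^\perp)$, factored into channels through the multiplicity-free copy of $\mathscr A$, with $\mathcal R\mathcal J=\mathcal I$. Replacing each superoperator $\mathcal S$ in (1) by $\mathcal R\mathcal S\mathcal J$ gives a quantum filter $\Sigma_Q$, the *algebraic reduction*. Its propagator satisfies $\operatorname{tr}[O_i\mathcal J\check{\mathcal A}_t\mathcal RX]=\operatorname{tr}[O_i\mathcal A_tX]$.

## 3 Non-observable space and stability

We need a test for stability and a consequence of it. Both are versions of ideas in [2, 5, 6], and we prove them in the form used below.

Let $\mathscr N_0$ be the space of Hermitian $X$ with $\operatorname{tr}\mathcal A_tX=0$ a.s. for all $t$. By (F1) it is invariant under $\mathcal A_t$. Define
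$$\|X\|_{[T]}=\mathbb E_{\mathbb Q}\|\mathcal A_TX\|_1\le\|X\|_1,\qquad|X|_{[T]}=\mathbb E_{\mathbb Q}|\operatorname{tr}\mathcal A_TX|.$$

**Lemma 1.** *A filter is stable if and only if, for some $T$, we have $\|X\|_{[T]}<\|X\|_1$ for all nonzero $X\in\mathscr N_0$. In that case $\|\cdot\|_{[T]}\to0$ uniformly on the unit ball of $\mathscr N_0$.*

*Proof.* Let $X\in\mathscr N_0$, $\rho^e=\mathbb 1/m$ and $\rho=\rho^e+\epsilon X$, with $\epsilon>0$ small. Then $\mathbb E^\rho\|\rho_t-\rho_t^e\|_1=\epsilon\|X\|_{[t]}$. Applying this to a basis of $\mathscr N_0$ gives necessity.

Conversely, compactness gives $\|X\|_{[T]}\le c\|X\|_1$ on $\mathscr N_0$ with $c<1$. Independence of the increments then gives $\|X\|_{[kT]}\le c^k\|X\|_1$. The seminorms $|\cdot|_{[T]}$ increase with $T$, so their kernel is $\mathscr N_0$ for large $T$. Hence there are $T,C$ such that
$$\|X\|_{[T]}\le\tfrac12\|X\|_1+C|X|_{[T]}\qquad\text{for all Hermitian }X.$$

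Put $\Delta_t=\rho_t-\rho^e_t$. Nonzero positive operators $\alpha,\alpha'$ satisfy
$$\operatorname{tr}\alpha\,\Big\|\frac{\alpha}{\operatorname{tr}\alpha}-\frac{\alpha'}{\operatorname{tr}\alpha'}\Big\|_1\le\|\alpha-\alpha'\|_1+|\operatorname{tr}(\alpha-\alpha')|.$$
Conditioning on the record up to time $t$ therefore yields
$$\mathbb E^\rho\|\Delta_{t+T}\|_1\le\tfrac12\mathbb E^\rho\|\Delta_t\|_1+(C+1)\,\mathbb E^\rho|\Delta_t|_{[T]}.$$
The last expectation equals $\mathbb E^{\rho^e}|Z_{t+T}-Z_t|$, where $Z_t=\operatorname{tr}\mathcal A_t\rho/\operatorname{tr}\mathcal A_t\rho^e$ is a bounded $\mathbb P^{\rho^e}$-martingale. It tends to zero, and stability follows. ∎

**Lemma 2.** *Let the filter be stable and let $\omega$ be a state with support projection $P$. There are sample values $\mathcal A^{(j)}$ of the propagator, which may be chosen outside any null set, such that $\mathcal A^{(j)}/\operatorname{tr}\mathcal A^{(j)}\omega$ converges on $P\mathscr CP$ to a map of rank one.*

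*Proof.* Choose finitely many states $\rho^i$ spanning $P\mathscr CP$, with $c^{-1}\omega\le\rho^i\le c\,\omega$. Then $\mathbb P^\omega\le c\,\mathbb P^{\rho^i}$. Comparing both $\rho^i_t$ and $\omega_t$ with one faithful estimate shows that $\rho^i_t-\omega_t\to0$ in $\mathbb P^\omega$-probability.

Choose samples along which all these differences tend to zero. The normalized maps are bounded on $P\mathscr CP$, since they are positive and $\omega$ is invertible there. Any limit point sends $\omega$ to a state and each $\rho^i$ to a multiple of that state. ∎

## 4 Stability of reduced quantum filters

We call a filter *fully monitored* if
$$\mathcal L_u=-i[H,\cdot]+\sum_j\epsilon_j\mathcal D_{D_j}+\sum_j\epsilon'_j\mathcal D_{\mathcal K_j},\qquad\epsilon_j,\epsilon_j'\ge0.$$
Every noise channel is then detected, with efficiency $1/(1+\epsilon_j)$ or $1/(1+\epsilon'_j)$.

**Theorem 1.** *Let $\Sigma$ be a fully monitored filter on $\mathfrak B(\mathbb C^m)$, with any admissible outputs. If $\Sigma$ is stable, so is $\Sigma_Q$.*

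*Proof.* **Step 1: the continuous part preserves $\mathscr A$.** Suppose that $B$ is Hermitian and $[B,\mathscr N^\perp]\subseteq\mathscr A$. The Leibniz rule gives $[B,\mathscr A]\subseteq\mathscr A$. For $X\in\mathscr A$ we then have $[B,X]=\mathcal E[B,X]=[\mathcal EB,X]$, so $B-\mathcal EB$ commutes with $\mathscr A$.

Write $D_j=A_j+iB_j$ with $A_j,B_j$ Hermitian. We have $A_j\in\mathscr N^\perp$ and $\mathcal G^*_{D_j}X=\{A_j,X\}-i[B_j,X]$, so the observation applies to $B_j$. Thus $\mathscr A$ is $\mathcal G_{D_j}^*$-invariant, and $D_j=\mathcal ED_j+iB'_j$ with $B'_j$ Hermitian in the commutant of $\mathscr A$. Expanding the dissipator gives
$$\mathcal D^*_{D_j}X=\mathcal D^*_{\mathcal ED_j}X+i[B'_jA_j,X],\qquad X\in\mathscr A.$$

Let $\mathcal L_c=\mathcal L-\sum_j(1+\epsilon_j')\mathcal D_{\mathcal K_j}$. On $\mathscr A$, the map $\mathcal L_c^*$ is therefore a sum of maps preserving $\mathscr A$ and one commutator $i[H',\cdot]$. Since $\mathcal K_j^*(\mathbb 1)\in\mathscr N^\perp$, we also have $\mathcal L_c^*\mathscr N^\perp\subseteq\mathscr A$. The observation applies to $H'$, so $\mathscr A$ is $\mathcal L_c^*$-invariant.

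**Step 2: the jumps.** Let $\mathcal A^{\mathcal E}_t$ be the propagator obtained by replacing each $\mathcal K_j$, detected or not, by $\mathcal K_j\mathcal E$. This does not change $\mathcal K_j^*(\mathbb 1)$. By Step 1,
$$\mathcal R\mathcal A_t^{\mathcal E}=\check{\mathcal A}_t\mathcal R.\tag{2}$$

The map $\mathcal E$ is the average of $\mathrm{Ad}_U$ over a finite group $\mathcal U$ of unitaries commuting with $\mathscr A$. One can take the group generated by the block signs and the Weyl operators on the multiplicity spaces.

Represent the undetected jumps by extra Poisson processes. For a sequence $\mathbf u=(U_1,U_2,\dots)$ in $\mathcal U$, insert $\mathrm{Ad}_{U_i}$ just before the $i$-th jump of $\Sigma$, and average over the extra processes. Call the result $\mathcal A_t^{\mathbf u}$. It is CP and preserves the trace in mean, because each $U_i$ commutes with $\mathcal K_j^*(\mathbb 1)$. Its average over independent uniform $U_i$ is $\mathcal A^{\mathcal E}_t$.

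By Lemma 1, choose $T$ with $\|X\|_{[T]}\le\frac14\|X\|_1$ on $\mathscr N_0$. The jump intensities are bounded. So there is $k$ such that, for every $\mathbf u$ and every initial state, more than $k$ jumps occur by time $T$ with probability at most $1/8$.

If $U_1=\dots=U_k=\mathbb 1$, it follows that $\mathbb E_{\mathbb Q}\|(\mathcal A_T^{\mathbf u}-\mathcal A_T)X\|_1\le\frac14\|X\|_1$. Averaging over $\mathbf u$ gives
$$\mathbb E_{\mathbb Q}\|\mathcal A_T^{\mathcal E}X\|_1\le\big(1-\tfrac12|\mathcal U|^{-k}\big)\|X\|_1,\qquad X\in\mathscr N_0.\tag{3}$$
If $\check X$ lies in the space $\mathscr N_0$ of $\Sigma_Q$, then $\mathcal J\check X$ lies in that of $\Sigma$, by (F2). Channels contract the trace norm, so (2) and (3) verify the test of Lemma 1 for $\Sigma_Q$. ∎

*Remark 1.* For fully monitored homodyne filters, Step 1 shows that the invariance hypothesis of [1] holds automatically. With counters it can fail. On two qubits, take the outputs $\mathbb 1,\sigma_x\otimes\mathbb 1,\sigma_z\otimes\mathbb 1$ and the jump operator $C=|y_+,0\rangle\langle0,0|+|y_-,1\rangle\langle0,1|$, where $y_\pm$ are the eigenvectors of $\sigma_y$. Then $\mathscr A=\mathfrak B(\mathbb C^2)\otimes\mathbb 1$, but $C^*(\sigma_y\otimes\mathbb 1)C=|0\rangle\langle0|\otimes\sigma_z$.

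## 5 Lower bounds for stable filters

### 5.1 Completely positive lifts

We first show that an invertible linear dynamics forces a group representation inside any of its quantum models.

Let $\mathscr C$ be a finite-dimensional $*$-algebra of matrices. Let $\mathscr W$ be a real space of Hermitian elements containing a positive invertible $\omega$. Let $\pi:\mathscr W\to F$ be a linear surjection with $\ker\pi\subseteq\ker\operatorname{tr}$. A *lift* of a linear map $T:F\to F$ is a CP map $\Phi$ on $\mathscr C$ such that $\Phi\mathscr W\subseteq\mathscr W$ and $\pi\Phi=T\pi$ on $\mathscr W$.

Positivity gives
$$\|\Phi\|\le C\operatorname{tr}\Phi\omega\le C'\|T\|.\tag{4}$$
Products, positive combinations and limits of lifts are lifts. By (4), the maps $T$ that have a lift form a closed set.

**Lemma 3.** *Let $G\subseteq GL(F)$ be a group all of whose elements have lifts. There are an algebra $\mathscr B=\bigoplus_i\mathfrak B(\mathfrak K_i)$ on $\mathfrak K=\bigoplus_i\mathfrak K_i$ and CP maps $\iota:\mathscr B\to\mathscr C$, $r:\mathscr C\to\mathscr B$ with the following properties.*

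1. *The map $e=\iota r$ lifts the identity.*
2. *For $T\in G$, the map $\beta_T=r\Phi\iota$ does not depend on the lift $\Phi$ of $T$. The assignment $T\mapsto\beta_T$ is a continuous homomorphism.*
3. *We have $\beta_T=\mathrm{Ad}_{V_T}$ for an invertible operator $V_T$ normalizing $\mathscr B$, and $\|V_T\|^2\le C\|T\|$.*
4. *Suppose that a connected, simply connected, semisimple Lie group maps continuously and homomorphically to $G$. On that group, the operators $V$ can be chosen in exactly one way as a continuous representation with values in $\mathscr B$.*

*Proof.* By (4), the lifts of the identity form a compact convex semigroup $\mathfrak S$. Let $e\in\mathfrak S$ be an idempotent of least rank. For $\Phi\in\mathfrak S$, the Cesàro means of the powers of $e\Phi e$ converge to an idempotent in $\mathfrak S$. Its range is the fixed space of $e\Phi e$, which lies in $\operatorname{ran}e$. Minimality gives
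$$e\Phi e=e\qquad(\Phi\in\mathfrak S).$$
If $\Phi,\Phi'$ lift $T$ and $\Psi$ lifts $T^{-1}$, it follows that $e\Phi e=e\Phi e\Psi e\Phi'e=e\Phi'e$.

The range of a unital CP idempotent on a $C^*$-algebra is completely order isomorphic to a $C^*$-algebra [11, Theorem 3.1]. Apply this to $\mathrm{Ad}_{h^{-1/2}}\,e\,\mathrm{Ad}_{h^{1/2}}$ on the support of $h=e(\mathbb 1)$. We obtain $\mathscr B,\iota,r$ with $\iota r=e$ and $r\iota=\mathcal I$.

The map $\beta_T$ is then well defined and multiplicative. It is continuous because lifts of a convergent sequence are bounded, and their limit points lift the limit.

Each $\beta_T$ is CP with a CP inverse. Hence $b=\beta_T(\mathbb 1)$ is invertible, and $\mathrm{Ad}_{b^{-1/2}}\beta_T$ is a unital complete order automorphism. Such a map is a $*$-automorphism, implemented by a unitary that permutes the blocks. This gives $V_T$, and (4) bounds $\|V_T\|^2=\|b\|$.

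A connected group fixes each block and so maps to $GL(\mathfrak K_i)/U(1)=\mathbb R_{>0}\times PGL(\mathfrak K_i)$. A connected semisimple group has no nontrivial continuous characters. So the first component is trivial, and the second lifts to $SL(\mathfrak K_i)$ by simple connectivity. Two choices differ by characters, which proves uniqueness. ∎

### 5.2 A family of counting filters

Fix $d\ge2$, a finite nonempty family of real orthogonal $d\times d$ matrices $(R_a)_{a\in A}$, an orthonormal basis $u_1,\dots,u_d$ of $\mathbb R^d$, and a unit vector $v\in\mathbb R^d$ with all $c_b=\langle u_b,v\rangle$ nonzero. Products along words are taken in chronological order. For a word $w$ over $A$, put
$$g_b(w)=\frac{\langle u_b,R_wv\rangle}{c_b},\qquad\nu=\min\{|w|:g_b(w)=0\text{ for some }b\}\in\{1,2,\dots,\infty\}.$$

**Assumption.** For some $w$ and $b$, we have $|g_b(w)|\notin\{0,1\}$.

Let $\mathfrak h=\mathbb C|0\rangle\oplus\mathbb C^d$, write $|1\rangle=v$, and let $\mathfrak q=\operatorname{span}\{|0\rangle,|1\rangle\}$. There is one counter for each *waiting letter* $a\in A$ and one for each *exit* $b\in\{1,\dots,d\}$. With $\lambda=1/(2|A|)$, set
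$$M_a=\sqrt\lambda\,(1\oplus R_a),\qquad M_b=\tfrac1{\sqrt2}U_b\big(c_b|0\rangle\langle0|+|1\rangle\langle u_b|\big).$$
Here $U_1=\frac13(\mathbb 1+2i\sigma_y+2i\sigma_z)$ acts on $\mathfrak q$, and $U_b=\mathbb 1$ for $b\ge2$.

The filter $\Sigma_0$ acts on two copies $\mathcal H=\mathfrak h_+\oplus\mathfrak h_-$ of $\mathfrak h$. It has $\mathcal L_u=0$ and jump operators
$$C_\ell=\begin{pmatrix}M_\ell&0\\0&\overline{M_\ell}\end{pmatrix}\quad(\ell\ne2),\qquad C_2=\begin{pmatrix}0&M_2\\M_2&0\end{pmatrix}.$$
We have $\sum_aC_a^*C_a=\sum_bC_b^*C_b=\frac12\mathbb 1$. Jumps therefore arrive at rate one, and the state is constant between them.

Let $\tau$ be entrywise conjugation and put $x(\rho)=\rho_{++}+\tau(\rho_{--})$. The letter $\ell$ acts on $x$ by
$$T_\ell=\mathrm{Ad}_{M_\ell}\quad(\ell\neq2),\qquad T_2=\tau\,\mathrm{Ad}_{M_2}.$$
A word $w$ has probability $\operatorname{tr}T_wx(\rho)$.

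A *block* is a word $wb$ with $w$ over $A$. A *closed word* is a nonempty concatenation of blocks. Its *sign* $s$ is $-1$ to the number of occurrences of the exit 2. On $\mathfrak q$,
$$M_{wb}\ \propto\ U_b\operatorname{diag}(1,g_b(w)).\tag{5}$$

**Lemma 4.** *On the Hermitian operators on $\mathfrak q$, every $\mathrm{Ad}_g$ with $g\in GL_2(\mathbb C)$ is a limit of positive multiples of maps $T_w$ with $w$ closed of sign $+1$. The same holds for $\mathrm{Ad}_g\tau$ and sign $-1$.*

*Proof.* The matrices $g$ so obtained form a closed subsemigroup of $GL_2(\mathbb C)$, stable under nonzero scalars. The words $1$ and $212$ give $U_1$ and $\overline{U_1}$. These are rotations about orthogonal axes by $2\arccos\frac13$, an irrational multiple of $\pi$. Hence the semigroup contains $SU(2)$.

By (5) and the Assumption it also contains a nonsingular diagonal $\Delta$ with condition number $c>1$; if $b=2$, append another exit 2. As $u$ ranges over $SU(2)$, the condition number of $\Delta u\Delta$ takes every value in $[1,c^2]$. By the singular value decomposition the semigroup contains a neighbourhood of the identity, and so all of $GL_2(\mathbb C)$. Appending the exit 2 gives the second claim. ∎

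### 5.3 The size of stable realizations

**Theorem 2.** *Let $\Sigma_0$ satisfy the Assumption. If $\nu=\infty$, it has no stable realization. If $\nu<\infty$, every stable realization has at least $\nu+1$ levels, and there is a stable exact realization with $\nu+2d+3$ levels.*

*Proof of the lower bound.* Suppose that $\Sigma'$ is stable, acts on $\mathscr C'\subseteq\mathfrak B(\mathbb C^m)$ with $m\le\nu$, and satisfies $\mathbb P'^{\rho'}=\mathbb P^\rho$. This includes every finite $m$ when $\nu=\infty$.

**Step 1: lifts.** Let $\mathcal Q'=\mathcal L'-\sum_\ell\mathcal K'_\ell$ be the no-jump generator. To a letter $\ell$ preceded by a waiting time $t\ge0$, associate the CP map $\mathcal K'_\ell e^{t(\mathcal Q'+\mathcal I)}$. Let $\Phi_w$ be the product along a timed word $w$. The jump densities of the two filters are equal and continuous, so
$$\operatorname{tr}\Phi_w\rho'=\operatorname{tr}T_wx(\rho).\tag{6}$$

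Let $\mathscr W$ be the real span of the $\Phi_w\rho'$ with $w$ closed. Let $F$ be the space of Hermitian operators on $\mathfrak q$, and set $\pi(\Phi_w\rho')=T_wx(\rho)$. By Lemma 4, the functionals $\operatorname{tr}\circ T_z$ with $z$ closed separate $F$. Together with (6), this shows that $\pi$ is well defined. It preserves the trace. It is onto because its range is nonzero and invariant under all $\mathrm{Ad}_g$.

Let $\omega$ be the normalized sum of finitely many $\Phi_w\rho'$ that span $\mathscr W$. Let $P$ be its support projection and $\mathscr C=P\mathscr C'P$. For closed $w$ we have $\Phi_w\omega\in\mathscr W\subseteq\mathscr C$. Thus $\Phi_w$ preserves $\mathscr C$ and lifts $T_w$. By Lemma 4, we can apply Lemma 3 to
$$G=\{\mathrm{Ad}_g,\ \mathrm{Ad}_g\tau:\ g\in GL_2(\mathbb C)\}.$$

**Step 2: the hidden bit.** We obtain a continuous representation $V$ of $SL_2(\mathbb C)$ with $\|V(g)\|\le C\|g\|$. It is a direct sum of representations $\mathrm{Sym}^jg\otimes\mathrm{Sym}^k\bar g$. Testing the bound on $g=\operatorname{diag}(t,1/t)$ forces $j+k\le1$.

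Let $P_0,P_1,P_{-1}\in\mathscr B$ be the idempotents onto the isotypic components of the trivial representation, of $g$, and of $\bar g$. Since $\tau\mathrm{Ad}_g\tau=\mathrm{Ad}_{\bar g}$, uniqueness in Lemma 3 gives $V_\tau V(g)V_\tau^{-1}=V(\bar g)$. So $V_\tau$ preserves the component $0$ and exchanges the components $\pm1$.

For a lift $\Phi$ define
$$[\Phi]_{\mu\mu'}=\operatorname{tr}\big[P_\mu\,(r\Phi\iota)(P_{\mu'}P_{\mu'}^*)\,P_\mu^*\big]\ge0.$$
If $\Phi$ lifts $T\in G$, this is the squared Hilbert–Schmidt norm of $P_\mu V_TP_{\mu'}$. By (5), $T_w\in G$ whenever every block of $w$ has fewer than $\nu$ waiting letters. For such closed timed words,
$$[\Phi_w]_{\mu\mu'}=0\qquad\text{unless }\mu=s(w)\mu'.\tag{7}$$

**Step 3: a small filter conserves the bit.** We claim that (7) holds for every closed timed word. We argue by induction on the number of blocks with at least $\nu$ waiting letters.

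Fix everything except the timed waiting word $z$ in one such block. The left side of (7) has the form $\varphi(\Phi_zX)$, with $X\ge0$ and $\varphi$ a positive functional on $\mathscr C'$. The sign does not depend on $z$. For $\mu\ne s(w)\mu'$, the induction hypothesis gives $\varphi(\Phi_zX)=0$ whenever $|z|<\nu$.

Let $Z_k\subseteq\mathbb C^m$ be the span of the ranges of $\Phi_zX$ over $|z|\le k$. Then
$$Z_{k+1}=Z_0+\sum_LLZ_k,$$
where $L$ runs over the Kraus operators of all timed waiting letters. This chain increases strictly until it becomes constant, so it is constant from $k=m-1\le\nu-1$ on. The density of $\varphi$ vanishes on $Z_{\nu-1}$, hence on every $Z_k$. This proves the claim.

**Step 4: a stable filter erases the bit.** Apply Lemma 2 to $\omega$. By (6), every state $\omega_t$ has total exit intensity $\frac12$, and so does the limit state in that lemma. Compose the limit with an exit of positive intensity. We obtain a lift
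$$\Pi(X)=f(X)\sigma,\qquad f\ge0,\quad\sigma=\Pi\omega\neq0,$$
that is a limit of positive multiples of maps $\Phi_{w_j}$ with $w_j$ closed. Let $T$ be the map it lifts. Then $\operatorname{tr}T\pi\omega=\operatorname{tr}\sigma>0$.

For a closed timed word $z$,
$$\Pi\Phi_z\Pi=f(\Phi_z\sigma)\,\Pi,\qquad f(\Phi_z\sigma)\operatorname{tr}\sigma=\operatorname{tr}(TT_z\pi\sigma).$$
By Lemma 4, the operators $T_z\pi\sigma$ with $z$ of a prescribed sign span $F$. So $f(\Phi_z\sigma)>0$ for some $z$ of each sign. Using the words $w_jzw_j$, we see that $\Pi$ is a limit of positive multiples of closed words of either sign. By Step 3, $[\Pi]_{\mu\mu'}=0$ unless $\mu=\mu'=0$.

The operator $\sum_{\mu'}P_{\mu'}P_{\mu'}^*$ is positive definite. Hence every operator in the range of $r\Pi\iota$ is supported in $\ker P_1\cap\ker P_{-1}$, where $V$ is trivial. If $\Phi$ lifts $\mathrm{Ad}_g$ with $g\in SL_2(\mathbb C)$, it follows that $e\Phi e\Pi e=e\Pi e$. Applying $\pi$ gives $\mathrm{Ad}_gT=T$ for all such $g$. This forces $T=0$, a contradiction. ∎

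*Proof of the upper bound.* Choose $w_*=a_1\cdots a_\nu$ and $b_*$ with $g_{b_*}(w_*)=0$, and put $C_*=C_{w_*b_*}$. Let $s_\pm$ be the copies of $|0\rangle$ in $\mathfrak h_\pm$.

After an exit, the state of $\Sigma_0$ is supported in $\mathfrak q_+\oplus\mathfrak q_-$. The operator $C_*$ kills both copies of $|1\rangle$. On such states we may therefore replace $\mathrm{Ad}_{C_*}$ by the rank-one map
$$\rho\mapsto\big(\langle s_+|\rho|s_+\rangle+\langle s_-|\rho|s_-\rangle\big)\,\mathrm{Ad}_{C_*}(|s_+\rangle\langle s_+|)\tag{8}$$
without changing the evolution of $x$. We implement (8) with $\nu+1$ extra levels.

Put $\gamma_k=\frac12c_{b_*}^2\lambda^{\nu-k}$. Adjoin vectors $\delta_0,\dots,\delta_\nu$ to $\mathcal H$, mutually orthogonal and with
$$\langle\delta_k,\delta_k\rangle=2\gamma_k,\qquad\langle\delta_k,h\rangle=-\gamma_k\langle s_-,h\rangle\quad(h\in\mathcal H).$$
This form is positive definite, by a Schur complement, since $\sum_k\gamma_k/2<1$. The map $Jh=h+\langle s_-,h\rangle\delta_0$ is an isometry. Define
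$$\begin{aligned}\tilde C_ah&=C_ah,&\tilde C_{a_{k+1}}\delta_k&=\sqrt\lambda\,\delta_{k+1}\quad(k<\nu),\\ \tilde C_bh&=JC_bh,&\tilde C_{b_*}\delta_\nu&=-JC_{b_*}s_-,\qquad\tilde C'\delta_\nu=JC_{b_*}s_+.\end{aligned}$$
All other values on $\mathcal H$ and on the $\delta_k$ are zero. The operator $\tilde C'$ is a second Kraus operator for the counter $b_*$. With $\mathcal L_u=0$, this defines a filter $\Sigma_1$.

The identity $\sum\langle\tilde Cy,\tilde Cy'\rangle=\langle y,y'\rangle$ holds on $\mathcal H$ because $J$ is isometric. For pairs involving the $\delta_k$, it follows from
$$\gamma_k=\lambda\gamma_{k+1},\qquad C_a^*s_-=\sqrt\lambda\,s_-,\qquad C_{b_*}^*C_{b_*}s_\pm=\gamma_\nu s_\pm.$$
So $\Sigma_1$ also jumps at rate one.

After any exit its state is supported in $J(\mathfrak q_+\oplus\mathfrak q_-)$. Every block other than $w_*b_*$ kills $\delta_0$, and so acts as in $\Sigma_0$, up to $J$. The block $w_*b_*$ acts by (8). For initial states in $\mathcal H$, all closed words thus have the same probabilities as in $\Sigma_0$. Exits recur almost surely in $\Sigma_0$, so these probabilities determine the law. Hence $\Sigma_1$ is exact.

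For stability, let $X\in\mathscr N_0$ be nonzero. Some closed word has positive probability from $|X|$, since $\nu+1$ waiting letters bring any state into $\mathcal H$. By Lemma 4 we can extend it to a closed word $z$ after which $\langle0|x|0\rangle>0$. Then $zw_*b_*$ has positive probability from $|X|$.

The CP map of this word has rank one. It kills $X$, because the image of $X$ has trace zero. If $\Omega_0$ is the event that the record on $[0,1]$ spells this word, then
$$\|X\|_{[1]}\le\mathbb E_{\mathbb Q}\big[\operatorname{tr}\mathcal A_1|X|\,;\,\Omega_0^c\big]<\|X\|_1.$$
Lemma 1 applies. ∎

The extra levels of $\Sigma_1$ may enlarge its minimal linear filter. A classical counter avoids this, and makes $\Sigma_0$ a reduction of a stable filter.

**Proposition 1.** *Let $\Sigma_0$ satisfy the Assumption, with $\nu<\infty$. There is a stable, fully monitored filter $\Sigma_2$ with $2\nu+2d+4$ levels and $\dim\mathscr N^\perp\le(d+1)^2$ of which $\Sigma_0$ is an exact realization.*

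*Proof.* For $0\le k\le\nu$, add to $\mathcal H$ an orthogonal copy $\mathfrak q_k$ of the plane $C_{a_1\cdots a_k}\mathfrak q_-$. Take $\mathcal L_u=0$.

A jump $\ell$ first removes the coherences between $\mathfrak h_+,\mathfrak h_-,\mathfrak q_0,\dots,\mathfrak q_\nu$. It then applies $C_\ell$ to each summand, viewed as a subspace of $\mathcal H$. There is one exception: on $\mathfrak q_\nu$, the exit $b_*$ first moves the vector from $\mathfrak h_-$ to its copy in $\mathfrak h_+$.

The result is stored in $\mathcal H$, except in two cases:

- the letter $a_{k+1}$ sends $\mathfrak q_k$ to $\mathfrak q_{k+1}$;
- a result of an exit that lies in $\mathfrak q_-$ is stored in $\mathfrak q_0$.

The total jump rate is one. Let $\mathcal R$ be the channel that removes the same coherences and returns each copy to $\mathcal H$. Then $x\mathcal R\mathcal K_\ell=T_\ell x\mathcal R$ for every $\ell$. In the exceptional case this holds because $b_*$ sees only the population of $|0\rangle$ in $\mathfrak q_\nu$. This identity gives exactness and the bound on $\dim\mathscr N^\perp$.

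After an exit, the block $w_*b_*$ acts by (8). The proof of stability for $\Sigma_1$ therefore applies to $\Sigma_2$. ∎

## 6 Illustrative applications

### 6.1 Six levels and three counters

Take $d=2$, one rotation $R_a$ by an angle $\theta\in(0,\pi/2)$, $v=(1,0)$ and $u_{1,2}=(1,\pm1)/\sqrt2$. Then $\Sigma_0$ has six levels and
$$g_{1,2}(a^k)=\cos k\theta\pm\sin k\theta.$$
The Assumption holds since $g_1(a)>1$. Moreover, $\nu$ is the least $k$ with $\cos2k\theta=0$. Choosing $\theta=\pi/(4n)$ in Theorem 2 and Proposition 1 gives the following.

**Corollary 1.** *For every $n\ge1$ there is a stable filter with three counters, $2n+8$ levels and $\dim\mathscr N^\perp\le9$ that has an exact realization with six levels. Its smallest stable realization has between $n+1$ and $n+7$ levels.*

By Theorem 1, the algebraic reduction of this filter is stable, so it keeps more than $n$ levels. On this family the method of [1] is thus unboundedly far from minimal, yet within a factor $2+o(1)$ of the best method that preserves stability. For $\theta=\pi/3$ we have $\nu=\infty$, and no stable realization exists.

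### 6.2 Deciding whether a stable filter exists

**Corollary 2.** *Given a 78-level counting filter with algebraic coefficients, it is undecidable whether it has a stable realization. When it has one, the least number of levels is not bounded by any computable function of the input.*

*Proof.* Consider seven rational orthogonal $6\times6$ matrices $Y_a$, a rational unit vector $y$ and a rational orthogonal projection $P$. It is undecidable whether $PY_wy=0$ for some nonempty word $w$ [12, Theorem 2.1 and its proof]. By splitting off the first letter we may allow the empty word, and then assume $Py\neq0$. Let $u\in\mathbb R^{36}$ be the vectorization of $P$, so that
$$\|PY_wy\|^2=\langle u,(Y_w\otimes Y_w)(y\otimes y)\rangle.$$

On $\mathbb R^{38}=\mathbb R^{36}\oplus\mathbb Re_-\oplus\mathbb Re_+$, put
$$R_a=(Y_a\otimes Y_a)\oplus(-1)\oplus1,\qquad v\propto y\otimes y+e_-+10e_+.$$
Complete $u_1=u/\|u\|$ to an orthonormal basis with algebraic entries and $\langle u_b,e_+\rangle=37^{-1/2}$ for $b\ge2$.

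Since $10/\sqrt{37}>\sqrt2$, we have $g_b(w)>0$ for all $w$ and all $b\ge2$. The vector $R_av-v$ has an $e_-$ component, so $g_b(a)\ne1$ for some $b\ge2$. The Assumption holds, and $\nu<\infty$ exactly when $PY_wy=0$ for some $w$.

Theorem 2 gives the first claim. A computable bound on the number of levels would bound $\nu$, and would decide the problem by a finite search. ∎

### 6.3 Homodyne detection of anticommuting observables

Let $\Gamma_1,\dots,\Gamma_k$ be anticommuting Hermitian unitaries on $2^{\lfloor k/2\rfloor}$ levels. Consider the filter with $D_j=\Gamma_j$, $q=0$ and $\mathcal L_u=0$. Here $\mathscr N^\perp=\operatorname{span}\{\mathbb 1,\Gamma_j\}$, and the estimates of these observables forget their initialization by [2, Corollary 3.6]. For small $k$ the whole state does too.

**Proposition 2.** *For $k=2,3$ this filter is stable.*

*Proof.* For $k=3$ we have $\mathscr N_0=0$. For $k=2$, $\mathscr N_0$ is spanned by $i\Gamma_1\Gamma_2$, on which $\mathcal A_t$ acts as $e^{-4t}$. Apply Lemma 1. ∎

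**Theorem 3.** *For $k\ge4$ this filter has no stable realization.*

*Proof.* Let $x(\rho)=(\operatorname{tr}\rho,\operatorname{tr}\Gamma_1\rho,\dots,\operatorname{tr}\Gamma_k\rho)\in F=\mathbb R^{1+k}$. The map $\mathcal G_{D_j}$ acts on $x$ as $2B_j$, where $B_j$ generates the Lorentz boosts along the $j$-th axis. The Stratonovich drift is $\mathcal L-\frac12\sum_j\mathcal G_{D_j}^2=-2k\mathcal I$. So $\mathcal A_t$ acts on $x$ by an element $T_t$ of $G=\mathbb R_{>0}\,SO_0(1,k)$.

Suppose that $\Sigma'$ is stable and $\mathbb P'^{\rho'}=\mathbb P^\rho$. Apply (F1) to the direct sum of the two filters and the operator $\rho'\oplus(-\rho)$. It shows that corresponding products of generators, applied to $\rho'$ and $\rho$, have equal traces.

Let $\mathscr W$ be the real span of all products of $\mathcal L'$ and the $\mathcal G_{D'_j}$ applied to $\rho'$. The map
$$\pi(X)=\big(\operatorname{tr}X,\tfrac12\operatorname{tr}\mathcal G_{D'_1}X,\dots,\tfrac12\operatorname{tr}\mathcal G_{D'_k}X\big)$$
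then intertwines the generators on $\mathscr W$ with those on $F$. It is onto because the boosts act irreducibly.

By (F1), an observable annihilates $\mathscr W$ exactly when it annihilates every $\mathcal A'_t\rho'$ almost surely. So $\mathscr W$ is spanned by positive operators. Define $\omega$ and $\mathscr C$ from them as in Section 5.3. Then $\mathcal A'_t$ almost surely lifts $T_t$, and $\mathrm{Ad}_{\exp(sD'_j)}$ lifts $e^{2sB_j}$ for every real $s$. These boosts generate $SO_0(1,k)$, so Lemma 3 gives a representation $V$ of its universal cover $\mathrm{Spin}_0(1,k)$.

Let $a(t)$ be the one-parameter group covering $e^{tB_1}$, and write $V(a(t))=e^{t\Lambda}$. The representation extends to the complex spin group, in which $a(2\pi i)=-1$. Hence $e^{2\pi i\Lambda}=V(-1)$, and $\Lambda$ is diagonalizable with spectrum in $\frac12\mathbb Z$. The bound $\|e^{t\Lambda}\|^2\le Ce^{|t|}$ restricts the spectrum to $\{0,\pm\frac12\}$. Let $P_{1/2}$ be the spectral idempotent for $\frac12$.

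Lemma 2 gives a rank-one map $\Pi$, with $\operatorname{tr}\Pi\omega=1$, that is a limit of lifts of elements of $G$. By the Cartan decomposition, these elements have the form $c_j\,h_ja(t_j)h_j'$, acting on $F$, with $t_j\ge0$ and $h_j,h'_j\in\mathrm{Spin}(k)$. We may assume $h_j\to h$ and $h'_j\to h'$.

The limit of these elements has rank one, so $t_j\to\infty$ and $c_je^{t_j}\to c>0$. Therefore
$$r\Pi\iota=c\,\mathrm{Ad}_{V(h)P_{1/2}V(h')}.$$
This map has rank at most one. It is nonzero because $e\Pi e$ lifts a nonzero map. Thus $P_{1/2}$ has rank one.

The subgroup $\mathrm{Spin}(k-1)$ commutes with $a(t)$, so it acts on the range of $P_{1/2}$ by a character. For $k\ge4$ it is connected and semisimple, so the character is trivial. But it contains $-1$, which acts on that range as $e^{\pi i}=-1$. This is a contradiction. ∎

### 6.4 A reduction that destroys stability

Finally, we show that Theorem 1 can fail when some noise is unmonitored. Let $\mathsf X_j,\mathsf Y_j,\mathsf Z_j$ be the Pauli operators on three qubits, and let $\mathsf P_\pm=\frac12(\mathbb 1\pm\mathsf Z_3)$. Take $H=\mathsf X_1\mathsf Z_3$, one homodyne operator $D=\mathsf X_2$, and the unmonitored Lindblad operators
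$$\sqrt2\,\mathsf Z_1\mathsf P_+,\quad\mathsf X_2\mathsf P_+,\quad\mathsf Z_2\mathsf P_+,\quad\sqrt2\,\mathsf Z_1\mathsf X_2\mathsf P_-,\quad\mathsf Y_2\mathsf P_-,\quad\mathsf X_3.$$
The outputs are $\mathbb 1,\mathsf X_1,\mathsf X_2,\mathsf Y_2$ and $W=(\mathsf Y_1+\mathsf Z_1)\mathsf Z_2$.

**Proposition 3.** *This filter is stable, and its algebraic reduction is not.*

*Proof.* A Pauli noise operator of rate $\gamma$ multiplies each anticommuting Pauli operator by $-2\gamma$ and annihilates the commuting ones. Hence $\mathsf X_1,\mathsf X_2,\mathsf Y_2,\mathsf X_1\mathsf X_2$ are eigenvectors of $\mathcal L_u^*$, with eigenvalues $-4,-2,-4,-6$.

On the range of $\mathsf P_\pm$, the dissipative part of $\mathcal L_u^*$ sends $W$ to $-4W\mp2(\mathsf Y_1-\mathsf Z_1)\mathsf Z_2$. The Hamiltonian contributes $\pm2(\mathsf Y_1-\mathsf Z_1)\mathsf Z_2$, so $\mathcal L_u^*W=-4W$.

These five operators and $\mathbb 1$ span a space that is also invariant under $\mathcal G_D^*$ and $\mathcal D_D^*$. This space is $\mathscr N^\perp$, and it generates the algebra of the first two qubits.

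The reduction therefore replaces the third qubit by the maximally mixed state. The reduced Hamiltonian vanishes, and each reduced noise operator acts on the first qubit as $\mathbb 1$ or $\mathsf Z_1$. The initial states $|0\rangle\langle0|\otimes\mathbb 1/2$ and $\mathbb 1/4$ evolve into $|0\rangle\langle0|\otimes\varsigma_t$ and $\frac12\mathbb 1\otimes\varsigma_t$, with the same $\varsigma_t$. Their fidelity is $1/\sqrt2$ at all times, so $\Sigma_Q$ is unstable.

In the original filter, $H$ and the unmonitored operators are Hermitian and generate $\mathfrak B(\mathbb C^8)$. So $\mathcal L_u$ is irreducible, and $e^{\mathcal L_u}$ sends every state to a positive definite one [13, Chapter 7].

Since $\mathcal L-\frac12\mathcal G_D^2=\mathcal L_u-2\mathcal I$, we have $\mathcal A_t=e^{Y_t\mathcal G_D}\mathcal B_t$, where
$$\dot{\mathcal B}_t=e^{-Y_t\mathcal G_D}(\mathcal L_u-2\mathcal I)e^{Y_t\mathcal G_D}\mathcal B_t.$$
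With positive probability $\sup_{t\le1}|Y_t|$ is so small that $\mathcal A_1$ also sends every state to a positive definite operator. On this event, $\|\mathcal A_1X\|_1<\operatorname{tr}\mathcal A_1|X|$ for every nonzero traceless Hermitian $X$. Lemma 1 gives stability. ∎

## 7 Conclusion and outlook

The stability guarantee of [1] extends to all fully monitored filters, but not to all filters. A method that always reaches the smallest exact quantum filter cannot keep that guarantee. Indeed, the size of the smallest stable filter is not bounded by any function of the sizes of the smallest linear and quantum ones.

Two questions remain. Our lower bounds use exact equality of the record laws, and we have not determined how they change when an error is allowed. We also do not know whether every stable filter with unmonitored noise has a stable exact realization whose size is bounded in terms of $\dim\mathrm{alg}(\mathscr N^\perp)$ alone.

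## References

[1] T. Grigoletto, C. Pellegrini and F. Ticozzi. Quantum model reduction for continuous-time quantum filters. *Ann. Henri Poincaré* (2025). arXiv:2501.13885.

[2] R. van Handel. The stability of quantum Markov filters. arXiv:0709.2216.

[3] H. Maassen and B. Kümmerer. Purification of quantum trajectories. arXiv:quant-ph/0505084.

[4] T. Benoist, C. Pellegrini and A. Szczepanek. Dark subspaces and invariant measures of quantum trajectories. arXiv:2409.18655.

[5] T. Kaijser. A limit theorem for partially observed Markov chains. *Ann. Probab.* 3 (1975), 677–696.

[6] N. H. Amini, T. Benoist, M. Bompais and C. Pellegrini. Asymptotic stability and ergodic properties of quantum trajectories under imperfect measurement. arXiv:2512.05770.

[7] A. Monràs and A. Winter. Quantum learning of classical stochastic processes: the completely positive realization problem. *J. Math. Phys.* 57 (2016), 015219.

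[8] M. Fanizza, J. Lumbreras and A. Winter. Quantum theory in finite dimension cannot explain every general process with finite memory. arXiv:2209.11225.

[9] M. McKague and M. Mosca. Generalized self-testing and the security of the 6-state protocol. arXiv:1006.0150.

[10] M. Hamana. Injective envelopes of operator systems. *Publ. RIMS Kyoto Univ.* 15 (1979), 773–785.

[11] M.-D. Choi and E. G. Effros. Injectivity and operator spaces. *J. Funct. Anal.* 24 (1977), 156–209.

[12] V. D. Blondel, E. Jeandel, P. Koiran and N. Portier. Decidable and undecidable problems about quantum automata. arXiv:quant-ph/0304082.

[13] M. M. Wolf. *Quantum Channels & Operations: Guided Tour.* Lecture notes (2012).
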